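# How Much Momentum Can the Max-Margin Bias Withstand?

Claude

*Autonomous unpublished manuscript*

## Abstract

Constant momentum does not change the direction to which gradient descent converges on separable data. We determine exactly how much momentum is needed to change it. Consider the logistic loss and a momentum schedule $(\beta_t)$ satisfying a mild monotonicity condition. We prove that gradient descent with momentum (GDM) reaches the $L^2$ max-margin direction for all separable datasets and initializations if and only if $\sum_t(1-\beta_t-1/t)=+\infty$. This condition says that old gradients are forgotten faster than under uniform averaging. It is sufficient at every constant learning rate, and also with mini-batches.

At $\beta_t=1-1/t$, the limit differs from the max-margin direction for almost every dataset. Beyond this threshold, generalization can collapse. For $\beta_t=1-\alpha/t$ with $0<\alpha<1$, GDM can fit $N$ samples from a distribution of constant margin and converge to a classifier with test error at least $1-2/N$, while the max-margin solution has test error zero. A constant momentum parameter close enough to one can overfit in the same way for exponentially many steps.

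## 1 Introduction

On separable data, gradient descent for logistic regression converges in direction to the $L^2$ max-margin solution [1, 2]. This is a standard explanation of why unregularized training generalizes. Wang et al. [3] asked whether momentum changes this behavior. They showed that it does not when the momentum parameter is constant and the learning rate is small enough.

A constant parameter gives the optimizer a memory of bounded length, which eventually becomes negligible compared with the elapsed time. Accelerated methods and gradient averaging instead use $\beta_t\to1$, and their memory can remain comparable to the whole run [4, 5]. This leads to the question studied here:

<p align="center"><i>Which momentum schedules preserve the max-margin bias, and what happens to generalization when it is lost?</i></p>

The first part is decided by the quantity

$$\Lambda=\sum_{t=1}^\infty\Big(1-\beta_t-\frac1t\Big).$$

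**Theorem 1 (informal).** Consider logistic regression on separable data with any constant learning rate.

- If $\Lambda=+\infty$, then GDM and its stochastic version (SGDM) converge to the max-margin direction on every dataset.
- If $\Lambda<+\infty$, then GDM still converges in direction, but the max-margin bias is lost. For $\beta_t=1-\alpha/t$ with $0<\alpha\le1$, it is lost on almost every dataset.
- For $0<\alpha<1$, GDM can converge to test error close to one, with the margin fixed and the sample arbitrarily large. Constant momentum close to one can have such test error for exponentially long.

| Momentum | Learning rate | Behavior | Reference |
|---|---|---|---|
| $0$ | small | max-margin limit | [1, 2] |
| constant | small | max-margin limit | [3] |
| $\Lambda=+\infty$ | any | max-margin limit | Theorem 2 |
| $\Lambda<+\infty$ | any | max-margin bias fails | Theorem 3 |
| $1-\alpha/t$, $0<\alpha<1$ | any | can overfit forever | Theorem 4 |
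| constant, $1-\beta\le cN^{-4}$ | any | can overfit for exponentially long | Theorem 5 |

The contributions are as follows.

- We give a necessary and sufficient condition for momentum to preserve the max-margin bias. It separates $\beta_t=1-\frac1t-\frac1{t\ln t}$, which preserves the bias, from $\beta_t=1-\frac1t-\frac1{t\ln^2t}$, which does not.
- We show that momentum alone can destroy generalization in linear classification. This happens with full gradients, zero initialization and an arbitrarily small learning rate. In that setting, gradient descent never overfits [6].
- We construct a potential function in a frame that moves along the max-margin ray. It remains effective when a single gradient has infinite total influence on the iterates, in which case the usual auxiliary sequence for momentum does not exist.

**Organization of this paper.** Sections 2 and 3 give related work and the setting. Section 4 treats schedules that preserve the bias, Section 5 treats those that change it, and Section 6 studies generalization. Section 7 discusses the scope of the results. Full proofs are in the appendix.

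## 2 Further related works

**Implicit regularization of momentum-based methods.** The closest work is [3], whose division into loss dynamics and parameter dynamics we follow. For gradient descent, arbitrary constant learning rates were treated in [7, 8]. Particular increasing momentum schedules, combined with normalized steps, are known to maximize the margin [9, 10, 11]. Adam without a stability constant and momentum steepest descent are biased toward the margins of their respective norms [12, 13]. In those results the change of bias comes from the geometry of the update. Our update is Euclidean, so the change comes from memory alone. In nonlinear parametrizations, momentum can affect the selected solution through other mechanisms [14, 15].

**Optimization with long memory.** Gradient systems with memory were studied by Cabot, Engler and Gadat [16] and by Orvieto, Kohler and Lucchi [5]. In [16], integrability of the free velocity is the central condition for convergence to a minimizer. Our loss has no minimizer, and the threshold is different (Remark 1). Section 5 is inspired by the scattering of particles in exponential potentials [17, 18].

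**Generalization.** Shamir [6] bounds the test error of gradient descent by $\tilde O(1/(\gamma^2t)+1/(\gamma^2N))$ at every time $t$, where $\gamma$ is the margin. Attia and Koren [19] show that Nesterov's method can be exponentially unstable on specially constructed convex objectives. Our lower bounds concern the classification error of ordinary logistic regression.

## 3 Preliminaries

**Problem setting.** Labels are absorbed into the features, so a dataset is $S=(x_1,\dots,x_N)$ with $x_i\in\mathbb R^d$. Let $\ell(y)=\ln(1+e^{-y})$ and $\varphi(y)=-\ell'(y)=1/(1+e^y)$. Define

$$L(w)=\frac1N\sum_i\ell(\langle w,x_i\rangle),\qquad G(w)=\frac1N\sum_i\varphi(\langle w,x_i\rangle).$$

A distribution on the unit ball has margin $\gamma$ if some unit vector $u$ satisfies $\langle u,x\rangle\ge\gamma$ almost surely. The test error of $w$ is $\Pr(\langle w,x\rangle\le0)$.

**Optimizer.** We use the update of [3] with a deterministic schedule $\beta_t\in[0,1)$:

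$$m_0=0,\qquad m_t=\beta_tm_{t-1}+(1-\beta_t)g_t,\qquad w_{t+1}=w_t-\eta m_t.\tag{1}$$

For GDM, $g_t=\nabla L(w_t)$. For SGDM, $g_t$ is the average gradient over a uniformly sampled mini-batch, drawn independently at each step. We write $L_t=L(w_t)$ and $G_t=G(w_t)$. The symbol $\mathbb E_t$ denotes expectation given the first $t-1$ batches, which determine $w_t$.

**Assumption 1 (Separable data).** We have $\|x_i\|\le1$ for all $i$, and some $w$ satisfies $\langle w,x_i\rangle>0$ for all $i$.

The max-margin solution is $\hat w=\arg\min\{\|w\|^2:\langle w,x_i\rangle\ge1\text{ for all }i\}$.

**Assumption 2 (Monotone schedule).** The sequence $\beta_t$ is eventually nondecreasing. The sequence $\alpha_t=t(1-\beta_t)$ is eventually monotone, with limit $\alpha\in(0,\infty]$.

Examples are constant momentum, $1-t^{-p}$ for $0<p\le1$, and $(t-1)/(t+2)$. Under Assumption 2, the sum $\Lambda=\sum_t(\alpha_t-1)/t$ exists in $[-\infty,\infty]$.

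**Weights of past gradients.** Suppose $\alpha<\infty$. Let $t_0$ be the last index with $\beta_t=0$, or $t_0=1$ if there is none. For $t\ge t_0$, put

$$A_t=\prod_{s=t_0+1}^t\beta_s^{-1},\qquad a_t=(1-\beta_t)A_t,\qquad P_t=-A_tm_t,\qquad M_t=\frac{A_t}t.$$

Then (1) becomes

$$P_t=-\sum_{s=t_0}^ta_sg_s,\qquad w_{t+1}=w_t+\frac{\eta}{A_t}P_t.\tag{2}$$

We have $A_t=t^{\alpha+o(1)}$, $a_t=\alpha_tM_t$, and

$$\frac{M_t}{M_{t-1}}=1+\frac{\alpha_t-1}{t-\alpha_t}.\tag{3}$$

Hence $M_t$ has a limit $M_\infty\in[0,\infty]$, which is infinite exactly when $\Lambda=+\infty$. In other words, $\Lambda=+\infty$ means that each fixed gradient has weight $o(1/t)$ in $m_t$. The schedule $\beta_t=1-1/t$ gives each gradient weight exactly $1/t$.

## 4 The implicit regularization of short-memory momentum

**Theorem 2.** Let Assumptions 1 and 2 hold, and suppose $\Lambda=+\infty$. For every $\eta>0$, initialization and batch size, GDM and SGDM satisfy

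$$\lim_{t\to\infty}\frac{w_t}{\ln t}=\hat w\quad\text{almost surely}.$$

**Remark 1 (On the threshold).** A single gradient causes a finite total displacement exactly when $\sum_t1/A_t<\infty$. One might expect this to be the threshold, but it is not necessary. If $\beta_t=1-\frac1t-\frac1{t\ln t}$ for large $t$, then this sum diverges and Theorem 2 still applies.

When $\alpha=\infty$, a time-varying version of the auxiliary sequence in [3] suffices (Appendix B.4). The main case is $\alpha<\infty$, which we treat in two stages.

**Stage I: Loss dynamics.** The loss need not decrease, and the learning rate is unrestricted. The following weak estimate holds on both sides of the threshold.

**Lemma 1.** Under Assumptions 1 and 2 with $\alpha<\infty$, we have $\sum_tG_t/t<\infty$ almost surely.

**Stage II: Parameter dynamics.** Let $V_t=t(w_{t+1}-w_t)$, $\mu_t=1/\alpha_t$ and $f_t=1-\mu_t$. For $t\ge2$, equation (1) is equivalent to

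$$\mu_t(V_t-V_{t-1})=-\frac{f_t}{t-1}V_{t-1}-\eta g_t.\tag{4}$$

On the clock $\ln t$, this describes a particle with velocity $V_t$, mass $\mu_t$ and friction $f_t$. The condition $\Lambda=+\infty$ says that the total friction is infinite. We observe the particle from a frame moving with velocity $\hat w$, and set

$$R_t=V_t-\hat w,\qquad U_t=\eta tL_t,\qquad h_t=\langle w_t,\hat w\rangle-\|\hat w\|^2\sum_{s<t}\frac1s.$$

In this frame, friction also exerts the force $-f_t\hat w$. We include its potential in the energy:

$$H_t=\frac{\mu_t}2\|R_t\|^2+U_t+f_th_t.$$

**Lemma 2.** Under the conditions of Theorem 2 with $\alpha<\infty$, almost surely $H_t$ converges, $R_t$ and $U_t$ are bounded, and $\sum_tf_{t+1}\|R_t\|^2/t<\infty$.

For $\alpha>1$, Theorem 2 follows by Cauchy–Schwarz. For $\alpha=1$, the friction tends to zero, and we complete the proof by averaging $H_t$ over doubly exponential blocks of time.

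## 5 Long memory changes the implicit regularization

**Theorem 3.** Let Assumption 2 hold with $\Lambda<+\infty$, and run GDM with any $\eta>0$.

1. For every dataset satisfying Assumption 1 and every initialization, $P_t$ converges to a vector $P_\infty\ne0$, and $w_t/\|w_t\|\to P_\infty/\|P_\infty\|$.
2. On the dataset formed by the standard basis of $\mathbb R^2$, suitable initializations make the margin of the limit direction arbitrarily small.
3. Suppose in addition that
$$\sum_t\frac{(\alpha_t-1)_+\ln t}{t}<\infty.\tag{5}$$
Fix $N,d\ge2$ and any initialization. For Lebesgue-almost every dataset satisfying Assumption 1, the limit direction differs from $\hat w/\|\hat w\|$.

Condition (5) holds whenever $\alpha<1$, and whenever $\beta_t=1-1/t+O(t^{-2})$. Theorem 2 and part 2 give the characterization.

**Corollary 1.** Fix $\eta>0$ and a schedule satisfying Assumption 2. GDM converges to the max-margin direction for all datasets satisfying Assumption 1 and all initializations if and only if $\Lambda=+\infty$.

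To explain part 3, define

$$\sigma_t=\eta\sum_{s=t_0}^{t-1}\frac1{A_s},\qquad\kappa_*=\frac{M_\infty}\eta.$$

On the clock $\sigma_t$, the iterate has velocity $P_t$. A training point exerts a summable force if its margin grows at a rate above $\kappa_*$. We show that every training point has this property.

**Lemma 3.** Under Assumptions 1 and 2 and condition (5), GDM satisfies $\langle P_\infty,x_i\rangle>\kappa_*$ for every $i$. Moreover, $P_\infty$ is a real-analytic function of the dataset on the set of separable datasets with all $\|x_i\|<1$.

A max-margin solution either gives two points equal margins or is parallel to a training point. By analyticity, $P_\infty$ does neither outside a null set of datasets.

## 6 The effect on generalization

### 6.1 Long memory can overfit forever

For a distribution of margin $\gamma$, the max-margin solution has expected test error at most $1/(\gamma^2(N+1))$ [20]. By Theorem 2, the limit of GDM inherits this bound whenever $\alpha>1$. For $\beta_t=1-\alpha/t$ with $\alpha<1$, no bound in terms of the margin and the sample size can replace it.

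**Theorem 4.** Fix $\alpha\in(0,1)$ and $\eta>0$, and let $\beta_t=1-\alpha/t$. For every sufficiently large $N$, there is a distribution of margin $\sqrt\alpha/4$ such that the following hold with probability at least $1/3$ over $N$ independent samples.

- The max-margin solution has test error zero.
- GDM started at zero satisfies $L(w_t)\to0$.
- All sufficiently late iterates, and their limit direction, have test error at least $1-2/N$.

The distribution has one large cluster and one rare, correctly labeled point. Each cluster point also has a private coordinate. The cluster first launches the iterate. The rare point then slowly turns it around, and momentum carries this correction too far.

We choose the angle between the cluster and the rare point so that the final velocity along the common cluster feature is negative and of order $1/N$. The private coordinates add a slightly larger positive velocity to the training margins. All training margins therefore tend to $+\infty$, while the margins of unseen cluster points tend to $-\infty$.

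### 6.2 What if the momentum parameter is constant?

The limit is then the max-margin direction, but the same mechanism can act for a very long time.

**Theorem 5.** For every $\eta>0$, there are $c>0$ and $N_0$ with the following property. Let $N\ge N_0$ and $\beta_t\equiv\beta$, where $0<1-\beta\le cN^{-4}$. Put $Y=c/(N\sqrt{1-\beta})$. There is a distribution of margin $1/4$ such that, with probability at least $1/3$ over $N$ independent samples, GDM started at zero has zero training error, training loss at most $e^{-Y}$, and test error at least $1-2/N$ whenever

$$\frac1{1-\beta}\le t\le e^Y.$$

Thus the finite-time guarantee of [6] has no extension to GDM that is uniform in the momentum parameter.

## 7 Discussions

**Scope of the characterization.** We treat the logistic loss and the normalization (1). The results of [3] allow other exponential-tailed losses and give a finer estimate of $w_t-\hat w\ln t$. Theorem 2 instead allows varying momentum and every constant learning rate. Oscillating schedules are not covered.

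**Scope of the lower bounds.** As usual for worst-case bounds, the distributions depend on $N$ and on the hyperparameters. Their dimension grows with $N$, which is necessary because every consistent linear classifier generalizes in fixed dimension. The exponent $4$ in Theorem 5 is not claimed to be optimal. That theorem does not predict overfitting at values such as $\beta=0.9$.

**The critical schedule.** Uniform averaging loses the max-margin bias on almost every dataset. We do not determine whether its limit retains a weaker dimension-free generalization guarantee.

## 8 Conclusion

Among monotone schedules, momentum preserves the max-margin bias exactly when it forgets old gradients faster than uniform averaging. On one side of this threshold, the limit is independent of the schedule, learning rate, batch size and initialization. On the other side, early gradients permanently affect the classifier, and its test error can be close to one.

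## References

[1] D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, N. Srebro. The implicit bias of gradient descent on separable data. JMLR, 2018.

[2] M. S. Nacson, N. Srebro, D. Soudry. Stochastic gradient descent on separable data: exact convergence with a fixed learning rate. AISTATS, 2019.

[3] B. Wang, Q. Meng, H. Zhang, R. Sun, W. Chen, Z.-M. Ma, T.-Y. Liu. Does momentum change the implicit regularization on separable data? arXiv:2110.03891.

[4] W. Su, S. Boyd, E. Candès. A differential equation for modeling Nesterov's accelerated gradient method. JMLR, 2016.

[5] A. Orvieto, J. Kohler, A. Lucchi. The role of memory in stochastic optimization. UAI, 2019.

[6] O. Shamir. Gradient methods never overfit on separable data. JMLR, 2021.

[7] J. Wu, V. Braverman, J. D. Lee. Implicit bias of gradient descent for logistic regression at the edge of stability. NeurIPS, 2023.

[8] J. Wu, P. Bartlett, M. Telgarsky, B. Yu. Large stepsize gradient descent for logistic loss. COLT, 2024.

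[9] Z. Ji, N. Srebro, M. Telgarsky. Fast margin maximization via dual acceleration. ICML, 2021.

[10] G. Wang, R. Hanashiro, E. Guha, J. Abernethy. On accelerated perceptrons and beyond. arXiv:2210.09371.

[11] The implicit bias of normalized momentum mirror descent for separable linear classification. arXiv:2612.14387.

[12] C. Zhang, D. Zou, Y. Cao. The implicit bias of Adam on separable data. NeurIPS, 2024.

[13] E. Gronich, G. Vardi. The implicit bias of Adam and Muon on smooth homogeneous neural networks. arXiv:2602.16340.

[14] S. Jelassi, Y. Li. Towards understanding how momentum improves generalization in deep learning. ICML, 2022.

[15] H. Papazov, S. Pesme, N. Flammarion. Leveraging continuous time to understand momentum when training diagonal linear networks. AISTATS, 2024.

[16] A. Cabot, H. Engler, S. Gadat. On the long time behavior of second order differential equations with asymptotically small dissipation. Trans. AMS, 2009.

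[17] J. Moser. Finitely many mass points on the line under the influence of an exponential potential. Lecture Notes in Physics 38, 1975.

[18] G. Gorni, G. Zampieri. Complete integrability for Hamiltonian systems with a cone potential. J. Differential Equations, 1990.

[19] A. Attia, T. Koren. Algorithmic instabilities of accelerated gradient descent. NeurIPS, 2021.

[20] V. Vapnik. *Statistical Learning Theory*. Wiley, 1998.

[21] H. Robbins, D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.

[22] O. Sebbouh, R. Gower, A. Defazio. Almost sure convergence rates for stochastic gradient descent and stochastic heavy ball. COLT, 2021.

# Appendix

The letters $c,C$ denote positive constants that may change from line to line. In Appendices A–C, they may depend on the dataset, initialization and hyperparameters, but not on $t$.

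## A Preparations

**Lemma 4.** Under Assumption 1:

- (a) $G\le L\le G+NGL$.
- (b) $\|g_t\|\le\min\{1,NG_t\}$ and $\mathbb E_t\|g_t\|^2\le G_t$. Also, $\langle-g_t,\hat w\rangle\ge0$ and $\mathbb E_t\langle-g_t,\hat w\rangle\ge G_t$.
- (c) $\|w_{t+1}-w_t\|\le\eta$ and $L_{t+1}\le e^\eta L_t$.
- (d) For every $\varepsilon>0$, all sufficiently large $t$ and all $w$,
$$\langle\hat w\ln t-w,\hat w\rangle\le\varepsilon tL(w)+C_\varepsilon.$$

*Proof.* The inequalities $x/(1+x)\le\ln(1+x)\le x$ give $\varphi\le\ell\le\varphi/(1-\varphi)$. Thus $\ell-\varphi\le\ell\varphi$. Since $\varphi(\langle w,x_i\rangle)\le NG(w)$, averaging proves (a).

Part (b) follows from $0<\varphi<1$, $\|x_i\|\le1$ and $\langle\hat w,x_i\rangle\ge1$. For (c), we have $\|m_t\|\le1$ and $\|\nabla\ln L\|\le G/L\le1$.

For (d), the KKT conditions express $\hat w$ as a nonnegative combination of the $x_i$ whose coefficients sum to $\|\hat w\|^2$. Let $y=\min_i\langle w,x_i\rangle$. The left side is at most $\|\hat w\|^2(\ln t-y)$, and $L(w)\ge\ell(y)/N$. If $y\ge0$, use $\ell(y)\ge e^{-y}/2$ and $\ln x\le\varepsilon'x+C_{\varepsilon'}$ at $x=te^{-y}$. If $y<0$, use $\ell(y)\ge\max\{\ln2,-y\}$. ∎

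**Lemma 5 (Robbins–Siegmund [21]).** Let $W_t\ge0$ be adapted, and let $\epsilon_t,b_t,d_t\ge0$ be predictable. Suppose that

$$\mathbb E_tW_t\le(1+\epsilon_t)W_{t-1}+b_t-d_t$$

and $\sum_t(\epsilon_t+b_t)<\infty$ almost surely. Then almost surely $W_t$ has a finite limit and $\sum_td_t<\infty$.

## B Implicit regularization of short-memory momentum

### B.1 Loss dynamics: proof of Lemma 1

Put $Q_t=a_tA_{t-1}/\eta$ and $\xi_t=\frac12\|P_t\|^2+Q_{t+1}L_t$. For $t>t_0$, equation (2) and convexity give

$$-a_t\langle\nabla L(w_t),P_{t-1}\rangle=Q_t\langle\nabla L(w_t),w_{t-1}-w_t\rangle\le Q_t(L_{t-1}-L_t).$$

Expanding $\|P_{t-1}-a_tg_t\|^2$ and using Lemma 4(b), we obtain

$$\tfrac12\mathbb E_t\|P_t\|^2+Q_tL_t\le\xi_{t-1}+\tfrac12a_t^2G_t.\tag{6}$$

Consequently, $\mathbb E_t\xi_t\le\max\{1,Q_{t+1}/Q_t\}(\xi_{t-1}+a_t^2/2)$. Moreover,

$$\frac{Q_{t+1}}{Q_t}=\frac{1-\beta_{t+1}}{(1-\beta_t)\beta_t\beta_{t+1}}=\frac{\alpha_{t+1}}{\alpha_t}\Big(1+\frac{2\alpha-1+o(1)}t\Big).\tag{7}$$

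Fix $\nu$ with $\max\{0,2\alpha-1\}<\nu<2\alpha$. Since $\ln\alpha_t$ has bounded variation,

$$\prod_{r=s}^t\max\{1,Q_{r+1}/Q_r\}\le C(t/s)^\nu.$$

Also, $\sum_sa_s^2s^{-\nu}<\infty$, because $a_s=s^{\alpha-1+o(1)}$. Iterating gives $\mathbb E\xi_t\le Ct^\nu$. By Lemma 4(b),

$$\mathbb E\sum_{s=t_0}^ta_sG_s\le\mathbb E\langle P_t,\hat w\rangle\le Ct^{\nu/2}.$$

Hence $\mathbb E\sum_{t/2<s\le t}G_s/s\le t^{\nu/2-\alpha+o(1)}$. The exponent is negative, so summing over dyadic $t$ proves the lemma. ∎

### B.2 The moving-frame potential: proof of Lemma 2

Since $\Lambda=+\infty$, either $\alpha>1$, or $\alpha_t$ eventually decreases to $1$ while remaining above $1$. In both cases, for large $t$ we have $0<f_t<1$ and $\mu_t\ge c$. We consider only such $t$.

Lemma 4(d) gives

$$h_t\ge-U_t/4-C.\tag{8}$$

For a sufficiently large constant $C'$, the variable $W_t=H_t+C'$ therefore satisfies

$$W_t\ge c\big(1+\|R_t\|^2+U_t+f_t|h_t|\big).\tag{9}$$

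Take the inner product of (4) with $R_{t-1}$. Since $h_t-h_{t-1}=\langle R_{t-1},\hat w\rangle/(t-1)$,

$$\mu_t\langle R_t-R_{t-1},R_{t-1}\rangle=-\frac{f_t\|R_{t-1}\|^2}{t-1}-f_t(h_t-h_{t-1})-\eta\langle g_t,V_{t-1}-\hat w\rangle.$$

By convexity and Lemma 4(b), the conditional expectation of the last term, including its sign, is at most

$$\eta(t-1)(L_{t-1}-L_t)-\eta G_t=U_{t-1}-U_t+\eta(L_t-G_t).$$

Expand $\|R_t\|^2$ and bound $\|R_t-R_{t-1}\|^2$ using (4). This gives

$$\begin{aligned}
\mathbb E_tW_t-W_{t-1}\le{}&-\frac{f_t\|R_{t-1}\|^2}{t-1}+\eta(L_t-G_t)+C\,\mathbb E_t\|g_t\|^2\\
&+\frac{C\|V_{t-1}\|^2}{t^2}+(\mu_t-\mu_{t-1})\Big(\tfrac12\|R_{t-1}\|^2-h_{t-1}\Big).
\end{aligned}$$

We bound the four error terms.

- By Lemma 4(a)–(c), the first two sum to at most $CG_tL_t\le C(G_t/t)W_{t-1}$.
- By (9), the third is at most $CW_{t-1}/t^2$.
- The fourth is at most $C|\mu_t-\mu_{t-1}|W_{t-1}$. If $\alpha>1$, this follows from (9), since $f_t$ is bounded away from zero. If $\alpha=1$, then $\mu_t\ge\mu_{t-1}$, so the lower bound (8) on $h_{t-1}$ suffices.

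Thus

$$\mathbb E_tW_t\le\Big[1+C\Big(\frac{G_t}t+\frac1{t^2}+|\mu_t-\mu_{t-1}|\Big)\Big]W_{t-1}-\frac{f_t\|R_{t-1}\|^2}{t-1}.$$

The expression in the inner parentheses is predictable. It is almost surely summable by Lemma 1 and Assumption 2. Lemma 5 and (9) complete the proof. ∎

### B.3 Parameter dynamics: proof of Theorem 2 for $\alpha<\infty$

We argue on an event of probability one, and constants may now depend on the sample path. Since

$$w_t=w_1+\hat w\sum_{s<t}\frac1s+\sum_{s<t}\frac{R_s}s,$$

it suffices to show that

$$\sum_{s<t}\|R_s\|/s=o(\ln t).\tag{10}$$

If $\alpha>1$, Lemma 2 gives $\sum_s\|R_s\|^2/s<\infty$, and (10) follows by Cauchy–Schwarz. Suppose now that $\alpha=1$, so $f_t$ eventually decreases to zero.

**The average of $U_t$ vanishes.** Pair (4) with $\hat w$ and sum by parts. Since $V_t$ is bounded, $\mu_t$ has bounded variation and $f_t\to0$, we get

$$\sum_{s\le t}\langle-g_s,\hat w\rangle=o(\ln t).$$

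The martingale $\sum_{s\le t}\langle g_s-\nabla L(w_s),\hat w\rangle$ converges almost surely, since its conditional variances are $O(G_s^2)=O(s^{-2})$. Lemma 4(b) now gives $\sum_{s\le t}G_s=o(\ln t)$. By Lemma 4(a) and $L_s=O(1/s)$,

$$\sum_{s\le t}U_s/s=o(\ln t).\tag{11}$$

**The average kinetic energy vanishes.** Let $n_j=2^{2^j}$. On the block $n_j\le t<n_{j+1}$, take averages with weights proportional to $1/t$. Let $D_j$ be the average of $\|R_t\|^2/2$, and put $F_j=2^jf_{n_j}$.

The sum of $1/t$ over the block is of order $2^j$. Monotonicity of $f_t$, the condition $\Lambda=+\infty$ and Lemma 2 therefore give

$$\sum_jF_j=\infty,\qquad\sum_jF_{j+1}D_j<\infty.\tag{12}$$

By (8) and the boundedness of $U_t$ and $R_t$, we have $-C\le h_t\le C\ln t$. Hence $-o(1)\le f_th_t\le CF_j$ on block $j$. Let $H_\infty=\lim H_t$. Averaging $H_t$, and using (11) and $\mu_t\to1$, yields

$$H_\infty-CF_j-o(1)\le D_j\le H_\infty+o(1).\tag{13}$$

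In particular, $H_\infty\ge0$, and $D_j\to0$ if $H_\infty=0$.

If $H_\infty>0$, put $\delta=H_\infty/(4C)$, with $C$ from (13). For large $j$, the inequality $F_j\le\delta$ implies $D_j\ge H_\infty/2$. Since $F_{j+1}D_j\to0$, it also implies $F_{j+1}\le\delta$. So if $F_j\le\delta$ for one sufficiently large $j$, then $D_j\ge H_\infty/2$ from that index onward. This contradicts (12). Therefore $F_j>\delta$ for all large $j$, and (12) again gives $D_j\to0$.

By Cauchy–Schwarz, block $j$ contributes at most $C2^j\sqrt{D_j}=o(2^j)$ to the sum in (10). Summing over blocks proves (10). ∎

### B.4 Proof of Theorem 2 for $\alpha=\infty$

We combine an auxiliary sequence as in [3, 22] with the shifted comparator of [8]. Throughout, $t$ is sufficiently large. Define

$$\lambda_t=\sum_{r\ge t}\prod_{s=t}^r\beta_s,\qquad\rho_t=(1-\beta_t)(1+\lambda_{t+1}).$$

For $s\ge t$, we have $\beta_t\le\beta_s\le1-\alpha_t/s$. The products $\pi_r=\prod_{s=t+1}^r(1-\alpha_t/s)$ satisfy $r\pi_r-(r+1)\pi_{r+1}=(\alpha_t-1)\pi_r$. Comparing with a geometric series from below and telescoping from above gives

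$$\frac1{1-\beta_t}\le1+\lambda_{t+1}\le\frac t{\alpha_t-1}.$$

Thus $1\le\rho_t\le2$, $\rho_t\to1$ and $\lambda_{t+1}\le t$. The identity $\lambda_t=\beta_t(1+\lambda_{t+1})$ gives $\lambda_{t+1}-\lambda_t=\rho_t-1\ge0$. Using $1-\beta_{t+1}\le1-\beta_t$, we obtain

$$\rho_{t+1}\lambda_{t+1}-\rho_t\lambda_t\le\rho_t(\lambda_{t+2}-\lambda_t)=o(1).\tag{14}$$

Set $u_t=w_t+\lambda_t(w_t-w_{t-1})$ and $\bar w_t=(\ln t+\eta)\hat w$. Equation (1) gives $u_{t+1}=u_t-\eta\rho_tg_t$. By convexity, $L(\hat w\ln t)\le1/t$ and Lemma 4(b),

$$\langle\nabla L(w_t),\bar w_t-u_t\rangle\le\frac1t-L_t-\eta G_t+\lambda_t(L_{t-1}-L_t).$$

In the expansion of $\frac12\|u_{t+1}-\bar w_t\|^2$, the resulting term $-\eta^2\rho_tG_t$ absorbs the quadratic term, whose conditional expectation is at most $\eta^2\rho_t^2G_t/2$. Hence

$$\tfrac12\mathbb E_t\|u_{t+1}-\bar w_t\|^2\le\tfrac12\|u_t-\bar w_t\|^2+\eta\rho_t\lambda_t(L_{t-1}-L_t)-\eta L_t+\frac{2\eta}t.$$

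Lemma 4(b) implies $\langle-m_t,\hat w\rangle\ge0$, so $\langle u_{t+1},\hat w\rangle\ge\langle w_t,\hat w\rangle$. By Lemma 4(d),

$$\tfrac12\|u_{t+1}-\bar w_{t+1}\|^2-\tfrac12\|u_{t+1}-\bar w_t\|^2\le\frac\eta2L_t+\frac Ct.$$

Together with (14), these estimates show that

$$\Phi_t=\tfrac12\|u_t-\bar w_t\|^2+\eta\rho_t\lambda_tL_{t-1}$$

satisfies $\mathbb E_t\Phi_{t+1}\le\Phi_t+C/t$. Apply Lemma 5 to $\Phi_{t+1}/\ln^{3/2}(t+1)$. It gives $\|u_t-\bar w_t\|=O(\ln^{3/4}t)$ almost surely.

Finally,

$$w_{t+1}-\bar w_{t+1}=\frac{\lambda_{t+1}(w_t-\bar w_t)+\big[u_{t+1}-\bar w_{t+1}-\lambda_{t+1}\ln(1+1/t)\hat w\big]}{1+\lambda_{t+1}}.$$

This is a convex combination, and the bracket is $O(\ln^{3/4}t)$. Induction gives $\|w_t-\bar w_t\|=O(\ln^{3/4}t)$, which proves the theorem. ∎

## C Implicit regularization of long-memory momentum

In this appendix, the gradients are exact and $\Lambda<+\infty$. In particular, $\alpha\le1$, and $M_t$ and $a_t$ are bounded.

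### C.1 Proof of Theorem 3, parts 1 and 2

Equation (7) and monotonicity of $\beta_t$ give $Q_{t+1}-Q_t\le CQ_t/t$. Also, $Q_t/t\le Ca_t$. By (6) and Lemma 4(a),

$$\xi_t\le\xi_{t-1}+\tfrac12a_t^2G_t+\frac{CQ_t}t(G_t+NG_tL_t)\le\Big(1+\frac{CG_t}t\Big)\xi_{t-1}+Ca_tG_t.$$

The second inequality uses (6) again to bound $Q_tL_t$. Lemma 1 now gives

$$\tfrac12\|P_t\|^2\le\xi_t\le C\Big(1+\sum_{s=t_0}^ta_sG_s\Big)\le C\big(1+\langle P_t,\hat w\rangle\big).$$

Thus $P_t$ is bounded, and

$$\sum_ta_tG_t<\infty.\tag{15}$$

By (2), $P_t$ converges to a combination $P_\infty$ of the $x_i$ with strictly positive coefficients. It is nonzero because $\langle P_\infty,\hat w\rangle>0$. Since $A_t\le Ct$, we have $\sigma_t\to\infty$, and so

$$w_t/\sigma_t\to P_\infty.\tag{16}$$

This proves part 1.

For part 2, start at $(-r,0)$. The two coordinates evolve independently, so the second coordinate of $P_\infty$ is finite and independent of $r$. By Lemma 4(c), the first coordinate of $w_t$ is nonpositive for $t\le r/\eta$. The first coordinate of $P_\infty$ is therefore at least $\frac14\sum_{t_0\le t\le r/\eta}a_t$, which tends to infinity with $r$. The limit direction tends to $(1,0)$, whose margin is zero. ∎

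### C.2 Proof of Lemma 3

We first show that

$$\sum_ta_t(1+\sigma_t)e^{-\kappa\sigma_t}<\infty\ \ \text{for }\kappa>\kappa_*,\qquad\sum_ta_te^{-\kappa_*\sigma_t}=\infty.\tag{17}$$

The first claim holds because $a_t$ is bounded and $\sigma_t/\ln t\to1/\kappa_*\in(0,\infty]$. If $\kappa_*=0$, the second claim is $\sum_ta_t=\infty$. If $\kappa_*>0$, then $a_t\ge c$, and (3) gives

$$\frac{M_\infty}{M_s}\le1+C\sum_{r>s}\frac{(\alpha_r-1)_+}r.$$

By (5), $\kappa_*\sigma_t=\sum_{s=t_0}^{t-1}M_\infty/(sM_s)\le\ln t+C$. This proves (17).

**Strict inequality.** Suppose $I=\{i:\langle P_\infty,x_i\rangle\le\kappa_*\}$ is nonempty. Let $\bar x$ be the point of least norm in the convex hull of $\{x_i:i\in I\}$. Then $\langle\bar x,x_i\rangle\ge0$ for $i\in I$. Expanding $P_\infty-P_s$ by (2) and discarding these nonnegative terms gives

$$\langle P_s,\bar x\rangle\le\kappa_*+\sum_{r>s}a_r\sum_{i\notin I}e^{-\langle w_r,x_i\rangle}.$$

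Multiply by $\eta/A_s$ and sum over $s<t$. By (16) and (17),

$$\langle w_t,\bar x\rangle\le\langle w_{t_0},\bar x\rangle+\kappa_*\sigma_t+\sum_ra_r\sigma_r\sum_{i\notin I}e^{-\langle w_r,x_i\rangle}\le\kappa_*\sigma_t+C.$$

At every time, some training margin is therefore at most $\kappa_*\sigma_t+C$. It follows that $G_t\ge ce^{-\kappa_*\sigma_t}$, contradicting (15) and (17).

**Analyticity.** Fix a separable dataset with all norms below one. Choose $\kappa_*<\kappa_1<\kappa_2<\min_i\langle P_\infty,x_i\rangle$. Take $T$ so large that $\kappa_1\sigma_T\ge1$ and, for all $i$,

$$\langle w_T,x_i\rangle>\kappa_1\sigma_T,\qquad\langle P_{T-1},x_i\rangle>\kappa_2,\qquad2\sum_{t\ge T}a_te^{-\kappa_1\sigma_t}<\kappa_2-\kappa_1.$$

Extend the recursion to complex datasets, keeping $\langle\cdot,\cdot\rangle$ bilinear. On a small complex neighborhood, $w_T$ and $P_{T-1}$ are holomorphic, the data have norms below one, and the first two inequalities hold for real parts.

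For $\operatorname{Re}y\ge1$, the function $\varphi$ is holomorphic and $|\varphi(y)|\le2e^{-\operatorname{Re}y}$. Induction using (2) therefore gives, for every $t\ge T$,

$$\operatorname{Re}\langle w_t,x_i\rangle\ge\kappa_1\sigma_t,\qquad\|P_t-P_{t-1}\|\le2a_te^{-\kappa_1\sigma_t},\qquad\operatorname{Re}\langle P_t,x_i\rangle\ge\kappa_1.$$

The holomorphic functions $P_t$ converge uniformly on this neighborhood. Their limit is holomorphic. ∎

### C.3 Proof of Theorem 3, part 3

The set of separable datasets with all norms below one is open. It is also connected. A dataset separated by a unit vector $u$ is joined by a segment within the set to $(u/2,\dots,u/2)$, and the unit sphere is connected for $d\ge2$.

By Lemma 3, the following functions of the dataset are analytic:

$$\langle P_\infty,x_i-x_j\rangle\quad(i\ne j),\qquad\|P_\infty\|^2\|x_i\|^2-\langle P_\infty,x_i\rangle^2.$$

None is identically zero. For the first, take $x_i=x_j/2$ and use $\langle P_\infty,x_j\rangle>0$. For the second, take orthonormal $u,u'$, with $x_i=u/2$ and all other points equal to $u'/2$. Then $P_\infty$ has a positive $u'$ component.

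The union of their zero sets therefore has measure zero. If $\hat w$ has at least two active constraints, then two training margins are equal. If it has only one, the KKT conditions make it parallel to that training point. So $P_\infty$ can be parallel to $\hat w$ only on this null set. ∎

## D Proofs of the overfitting results

### D.1 The distribution

Let $e,e',e_1,\dots,e_{N^3}$ be orthonormal, and let $\chi\in[0,1)$. Define

$$b=\frac{-\chi e+\sqrt{1-\chi^2}\,e'}{\sqrt2},\qquad x^{(j)}=\frac{e+e_j}{\sqrt2}.$$

Draw $b$ with probability $1/N$, and otherwise draw a uniformly random $x^{(j)}$. The direction of $b+e/\sqrt2$ has margin $\sqrt{1-\chi}/2$.

Put $n=N-1$. For $N\ge6$, with probability at least $(1-1/N)^{N-1}(1-\frac1{2N})\ge1/3$, the sample consists of one copy of $b$ and $n$ distinct cluster points. We work on this event. The unseen cluster points have total probability at least $1-2/N$.

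Let $\bar x$ be the mean of the sampled cluster points. By symmetry, GDM started at zero has $P_t=p_t\bar x+q_tb$. Denote the margins of a sampled cluster point, of $b$, and of an unseen cluster point by $y_t$, $z_t$ and $v_t$. With $\delta_t=\eta/(2A_t)$, equation (2) becomes

$$\begin{aligned}
p_t&=p_{t-1}+\tfrac nNa_t\varphi(y_t),&q_t&=q_{t-1}+\tfrac1Na_t\varphi(z_t),\\
y_{t+1}&=y_t+\delta_t\big((1+\tfrac1n)p_t-\chi q_t\big),&z_{t+1}&=z_t+\delta_t(q_t-\chi p_t),\\
v_{t+1}&=v_t+\delta_t(p_t-\chi q_t),
\end{aligned}\tag{18}$$

where $p_0=q_0=y_1=z_1=v_1=0$. This recursion is the same for every sample in the event.

By the KKT conditions, the max-margin solution is $2(p\bar x+qb)$, where

$$p=\frac{1+\chi}{1+1/n-\chi^2},\qquad q=1+\chi p.$$

It gives margin $1$ to every training point and margin $1-p/n$ to every unseen cluster point. Its test error is zero if $n>1/(1-\chi)$.

### D.2 Choice of the angle

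Put $B_t=\sum_{s\le t}a_s$ and $\tau_t=\sum_{s<t}\delta_s$. The next lemma covers both kinds of schedule.

**Lemma 6.** Fix $K\ge1$, $k>0$, $\theta\in(0,1)$ and $\chi_0\in(\sqrt\theta,1)$. There are constants $N_0$, $C_0\ge1$ and $\kappa>0$, depending only on these four numbers, with the following property.

Let $N\ge N_0$ and $\tau_T\ge C_0N^{1+1/k}$. Suppose that, for all $t\le T$, we have $0<a_t,\delta_t\le K$ and

$$K^{-1}\tau_t^k\le B_t\le K\tau_t^k,\qquad\sum_{s<t}\delta_sB_s\le\theta\tau_tB_t\qquad\text{whenever }\tau_t\ge K.\tag{19}$$

Then there is $\chi\in[0,\chi_0]$ such that, for all $t\le T$ with $\tau_t\ge C_0N^{1+1/k}$, the solution of (18) satisfies

$$\min\{y_t,z_t,-v_t\}\ge\frac{\kappa\tau_t}N,\qquad y_t\ge y_{t-1},\quad z_t\ge z_{t-1},\quad v_t\le v_{t-1}.\tag{20}$$

*Proof.* Constants in this proof do not depend on $N$, $T$ or $\chi$, and $N$ is sufficiently large. Define

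$$F(\chi)=\max_{1\le t\le T}\frac{\chi q_t}{p_t}.$$

This function is continuous, and $F(0)=0$. Call $\chi\in[0,\chi_0]$ *admissible* if $F(\chi)\le1+1/(2n)$. Steps 1–3 concern an admissible $\chi$.

**Step 1: The cluster stops contributing early.** Let $t_1$ be the first index with $\tau_t\ge K$. Then $\tau_{t_1}\le2K$ and $c\le B_{t_1}\le C$. Since $p_t\le B_t$, we have $y_t\le C$ for $t\le t_1$. Thus $p_t\ge c\min\{B_t,1\}$ for all $t$.

Also, $q_t\le B_t/N$. For $\tau_*=c_1N^{1/k}$ with a small enough constant $c_1$, it follows that

$$q_t\le p_t/2\quad\text{whenever }\tau_t\le\tau_*.\tag{21}$$

At these times, $y_{t+1}-y_t\ge\delta_tp_t/2$. At all times, admissibility gives $y_{t+1}-y_t\ge\delta_tp_t/(2n)$. Summing and combining the two bounds,

$$y_t\ge c\min\{\tau_t,\tau_*\}+c\tau_t/N-C.\tag{22}$$

By (19), the indices with $j\le\tau_t<j+1$ have total weight $\sum a_t\le C(1+j)^k$. Grouping indices in this way and using (22), we get

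$$\sum_{\tau_t\le\tau_*}a_t(1+\tau_t)e^{-y_t}\le C,\qquad\sum_{\tau_t>\tau_*}a_t(1+\tau_t)e^{-y_t}\le CN^{k+2}e^{-c\tau_*}\le N^{-2}.$$

In particular,

$$c\le p_T\le C,\qquad p_T-p_t\le N^{-2}\quad\text{if }\tau_t>\tau_*.\tag{23}$$

The same bounds give $\sum_{s<T}\delta_s(p_T-p_s)=\sum_{r\le T}\tau_r(p_r-p_{r-1})\le C$. Therefore

$$Z_t\le z_t\le Z_t+C,\qquad\text{where }Z_t=\sum_{s<t}\delta_s(q_s-\chi p_T).\tag{24}$$

Since $q_t$ increases, $Z_t/\tau_t$ is nondecreasing for $t\ge2$.

**Step 2: The contribution of the rare point is bounded.** Let $t_2$ be the first index with $\tau_t\ge C_2N^{1/k}$. Suppose $Z_{t_2}\le1$. For $t\le t_2$, we then have $z_t\le C$, and hence $q_t\ge cB_t/N$. The lower bound in (19) gives

$$Z_{t_2}\ge c\tau_{t_2}^{k+1}/N-C\tau_{t_2}\ge(cC_2^k-C)\tau_{t_2}.$$

For a sufficiently large constant $C_2$, this is a contradiction.

Thus $z_t\ge\tau_t/\tau_{t_2}$ for $t\ge t_2$. Grouping indices by $j=\lfloor\tau_t/\tau_{t_2}\rfloor$ yields

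$$q_T\le\frac CN\sum_{j\ge0}\big((j+1)\tau_{t_2}\big)^ke^{-j}\le C.\tag{25}$$

**Step 3: The rare point overcorrects.** Fix $\theta'\in(\theta,\chi_0^2)$. Suppose $\chi\ge\chi_1$ for a constant $\chi_1>0$, on which the constants in this step may depend.

Let $t_3$ be the last index with $B_t\le\chi p_TN/\theta'$. Then $t_1\le t_3<T$ and $\tau_{t_3}\le CN^{1/k}$. For $t_1\le t\le t_3$, the bound $q_s\le B_s/N$, together with (19) and (24), gives

$$z_t\le\theta\tau_tB_t/N-\chi p_T\tau_t+C\le C-(1-\theta/\theta')\chi p_T\tau_t\le C-c\tau_t.$$

Since $1-\varphi(z)\le e^z$, we obtain $\sum_{t\le t_3}a_t(1-\varphi(z_t))\le C$. Also, $B_{t_3}\ge\chi p_TN/\theta'-K$. Hence

$$q_{t_3}\ge\frac{\chi p_T}{\theta'}-\frac CN.\tag{26}$$

**Step 4: Selecting $\chi$.** If $\chi_0$ were admissible, (26) would give $F(\chi_0)\ge\chi_0^2/\theta'-C/N>1+1/(2n)$, a contradiction. By continuity, there is $\chi\in(0,\chi_0)$ with $F(\chi)=1+1/(2n)$. Fix this admissible value, and let $t_*$ attain the maximum.

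By (21), $\tau_{t_*}>\tau_*$. Thus (23) gives

$$\chi q_T\ge\chi q_{t_*}\ge\Big(1+\frac1{2n}\Big)(p_T-N^{-2}).\tag{27}$$

Together with (25), this bounds $\chi$ below by a positive constant. Step 3 therefore applies, and $q_t-\chi p_T\ge c$ for $t\ge t_3$. From then on $z_t$ increases, and (24) gives $z_t\ge c(\tau_t-\tau_{t_3})-C\tau_{t_3}$.

Consequently, there is an index $t_4\ge t_3$ with $N^{1/k}\le\tau_{t_4}\le CN^{1/k}$ such that $z_t\ge c\tau_t$ for all $t\ge t_4$. Grouping indices as in Step 1 gives $q_T-q_{t_4}\le N^{-2}$. By (27), for $t\ge t_4$,

$$p_t-\chi q_t\le-\frac{p_T}{2n}+\frac3{N^2}\le-\frac cN.$$

So $v_t$ decreases after $t_4$. Since $v_{t_4}\le p_T\tau_{t_4}$,

$$v_t\le CN^{1/k}-c(\tau_t-\tau_{t_4})/N.$$

Together with (22) and $z_t\ge c\tau_t$, this proves (20) when $C_0$ is large enough and $\kappa$ is small enough. ∎

### D.3 Proof of Theorem 4

For $\beta_t=1-\alpha/t$, the sequences $a_t$ and $\delta_t$ are bounded, and

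$$B_t\sim A_t\sim Ct^\alpha,\qquad\tau_t\sim\frac{\eta t}{2(1-\alpha)A_t},\qquad\sum_{s<t}\delta_sB_s\sim\frac{\eta t}2\sim(1-\alpha)\tau_tB_t.$$

Thus (19) holds with $k=\alpha/(1-\alpha)$, $\theta=1-3\alpha/4$ and some $K=K(\alpha,\eta)$. Take $\chi_0=1-\alpha/4$. Then $\chi_0^2>\theta$, and every $\chi\le\chi_0$ gives margin at least $\sqrt\alpha/4$.

Fix a large $N$. For each large $T$, Lemma 6 provides a value $\chi_T$. Let $\chi$ be a limit point as $T\to\infty$. At each fixed time, the solution of (18) is continuous in $\chi$. Hence (20) holds at this limit point for every $t$ with $\tau_t\ge C_0N^{1/\alpha}$.

All training margins tend to infinity, while every unseen cluster point is misclassified at these times. Since $\sigma_t=2\tau_t$, equations (16) and (20) show that $P_\infty$ also misclassifies every unseen cluster point. The claims about probability and the max-margin solution were established in Appendix D.1. ∎

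### D.4 Proof of Theorem 5

Let $\varepsilon=1-\beta\le1/4$ and $T=\lfloor1/\varepsilon\rfloor$. Equation (2) remains valid if $A_t$, $a_t$ and $P_t$ are multiplied by the same constant. We may therefore use $A_t=\varepsilon^{-1/2}\beta^{-t}$. For $t\le T$, we have $1\le\beta^{-t}\le4$, so

$$\sqrt\varepsilon\le a_t\le4\sqrt\varepsilon,\qquad\eta\sqrt\varepsilon/8\le\delta_t\le\eta\sqrt\varepsilon/2.$$

This gives the first condition in (19) with $k=1$ and $K=K(\eta)$.

Since $a_s/\delta_{s-1}$ increases, $B_s\le B_1+B_t\tau_s/\tau_t$ for $s\le t$. Using $\sum_{s<t}\delta_s\tau_s\le\tau_t^2/2$ and $B_t\ge tB_1$, we obtain

$$\sum_{s<t}\delta_sB_s\le\Big(\frac12+\frac1t\Big)\tau_tB_t.$$

Take $K\ge10\eta$, so that $\tau_t\ge K$ implies $t\ge20$. We may then use $\theta=11/20$ and $\chi_0=3/4$, which gives margin at least $1/4$.

We have $\tau_T\ge\eta/(16\sqrt\varepsilon)$. This exceeds $C_0N^2$ when $\varepsilon\le cN^{-4}$ and $c$ is small enough. Lemma 6 therefore gives (20) at time $T$. Put $Y'=\kappa\tau_T/N$. Then $Y'\ge\kappa C_0N$, and $Y'\ge2Y$ after decreasing $c$ if necessary.

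For $t\ge T$, unrolling (1) gives

$$w_t=w_T+\Big(\sum_{j=1}^{t-T}\beta^j\Big)(w_T-w_{T-1})+\zeta_t,\qquad\|\zeta_t\|\le\eta\sum_{s=T}^{t-1}\|g_s\|.$$

By (20), the middle term cannot decrease a training margin or increase the margin of an unseen cluster point.

Suppose $t\le e^Y$ and $\|\zeta_s\|\le1$ for $T\le s<t$. At these earlier times, all training margins are at least $Y'-1$, so $\|g_s\|\le e^{1-Y'}$. For large $N$, it follows that

$$\|\zeta_t\|\le\eta e^{Y+1-Y'}\le\eta e^{1-Y'/2}\le1.$$

By induction, throughout $T\le t\le e^Y$, every training margin is at least $Y'-1\ge Y$. Every unseen cluster point has margin at most $1-Y'<0$. These bounds give the stated training loss and test error. ∎
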